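# Sample Complexity of Keeping a Basis Nearly Orthonormal

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Song, Sun, Yin and Zhuo study active regression over $d$ functions whose pairwise correlations are at most $\rho$. We ask how many weighted samples are needed for the functions to stay nearly orthonormal on the sample. Spectral sparsification preserves every correlation to within $\epsilon$ with $O(d/\epsilon^2)$ points. We show that the answer is $\Theta(\min\{d/\epsilon,d^2\})$. Moreover, a single label-oblivious sample of size $O(d/\epsilon)$ both preserves the correlations and solves active regression. More generally, preserving the norms of all $s$-term combinations of an orthonormal basis to within $1\pm\epsilon$ takes

$$\Theta\Big(d\cdot\min\Big\{d,\ \frac s\epsilon,\ \frac{\sqrt{s\log(e+1/(s\epsilon^2))}}{\epsilon},\ \frac1{\epsilon^2}\Big\}\Big)$$

points in the worst case, for all $2\le s\le d$. The same formula gives the optimal coreset size for $s$-sparse linear regression when $\rho\le 1/(4s)$, and for arbitrary designs when $s\ge\log^3(ed)$.

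## 1 Introduction

An active learner replaces a large pool of unlabeled points by a small weighted sample and trains on the labels of that sample. The training procedure therefore sees the geometry that the features have on the sample, which may differ from their geometry on the pool.

Chen, Song, Sun, Yin and Zhuo [CSS+23] describe this geometry by a $\rho$-nearly orthonormal basis: $d$ functions of unit norm with pairwise inner products at most $\rho$ in absolute value. Their assumption concerns pairs of functions, but their sampler, like that of Chen and Price [CP19], controls the whole spectrum of the Gram matrix. With $O(d/\epsilon)$ labels, spectral control only guarantees correlations to within $O(\sqrt\epsilon)$. Certifying that the sample still satisfies the assumption, with $2\rho$ in place of $\rho$, would take order $d/\rho^2$ points by this route. So we ask:

> *How many samples does it take to keep a nearly orthonormal basis nearly orthonormal?*

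We answer this up to absolute constants, both for pairs and for groups of $s$ functions. Our contributions are the following.

- We give a sampler with $O(d/\epsilon)$ labels that has relative excess loss $\epsilon$ and changes every correlation by at most $\epsilon$.
- We determine the optimal sample size for every $s$. Between $d/\epsilon$ for pairs and $d/\epsilon^2$ for the whole span, it changes behavior at $s\approx\log(1/\epsilon)$ and at $s\approx\epsilon^{-2}$.
- We obtain optimal coresets for sparse regression. For $s\ge\log^3(ed)$ they require no assumption on the design.

The bounds concern sample size. We make no claim about running time.

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 state the results, Section 6 explains the ideas, and Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

**Active regression.** Chen and Price [CP19] showed that $\Theta(d/\epsilon)$ labels are necessary and sufficient for a $d$-dimensional linear family. The error bound in [CSS+23] has an additional factor depending on $\rho$ and $d$. Ours does not, but this alone is not new, since one can orthonormalize and apply [CP19]. What is new is the accuracy of the sampled Gram matrix. Our proofs use no result of [CSS+23].

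**Coresets and sparse regression.** For the problems studied here, the best general bounds we know of ignore sparsity. They are $O(d/\epsilon^2)$ [BSS12, BDM13] and $O(d^2)$, from Carathéodory's theorem. Mai et al. [MMM+23] showed that oblivious linear sketches for sparse regression need $\Theta(s\log(d/s)/\epsilon^2)$ rows. They also observed that row selection cannot use fewer than $d$ rows. We show that sparsity still helps row selection, through the dependence on $\epsilon$. Fewer than $d$ points can suffice for uniformly bounded systems [RV08, DT23], or when the basis may be chosen [DRT26]. Our basis is given and need not be uniformly bounded.

**Discrepancy.** Sparsification by repeated partial coloring is due to Reis and Rothvoss [RR20]. For pairs alone, an $O(d/\epsilon)$ upper bound follows quickly from their scheme and Spencer's partial coloring for the Komlós problem [Spe85]. Applied entry by entry, that argument gives only $O(ds/\epsilon)$ for larger $s$. We also follow Bansal, Jiang and Meka [BJM23] in removing large covariance directions before applying the matrix inequality of [BBvH23].

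## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$. The norms $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms. For symmetric $A$, let $A_S$ be the principal submatrix on $S$, and let
$$\|A\|_{(s)}:=\max_{|S|\le s}\|A_S\|.$$
The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants, which may change from line to line.

### 3.1 Active learning

The pool is $\{x_1,\dots,x_n\}$, with a known probability vector $D$ whose entries are positive. For weights $u\ge0$, put $\|h\|_u^2=\sum_iu_ih(x_i)^2$. The family $\mathcal F$ is the span of functions $v_1,\dots,v_d$ with $\|v_j\|_D=1$. The labels form an arbitrary function $y$ on the pool.

The learner chooses $u$ without seeing $y$, queries the labels on $\operatorname{supp}u$, and returns $\tilde f$. It is compared with $f^*$, where
$$\tilde f=\arg\min_{f\in\mathcal F}\|f-y\|_u,\qquad f^*=\arg\min_{f\in\mathcal F}\|f-y\|_D.$$

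### 3.2 Nearly orthonormal bases and coresets

Let $a_i=(v_1(x_i),\dots,v_d(x_i))^\top$, $G_u=\sum_iu_ia_ia_i^\top$, and $G=G_D$.

**Definition 3.1** ([CSS+23]). The basis is *$\rho$-nearly orthonormal under $u$* if $G_u$ has unit diagonal and its other entries lie in $[-\rho,\rho]$.

We allow linearly dependent functions, so $\rho=1$ places no restriction on the basis under $D$. A function is *$s$-sparse* if it is a linear combination of at most $s$ of the $v_j$.

**Definition 3.2.** A vector $u\ge0$ is an *$(s,\epsilon)$-coreset for $y$* if every $s$-sparse $h$ satisfies
$$\big|\|h-y\|_u^2-\|h-y\|_D^2\big|\le\epsilon\|h-y\|_D^2.$$
Its size is $|\operatorname{supp}u|$. A coreset may depend on $y$.

When $G=I$ and $y=0$, this is the restricted isometry property $\|G_u-I\|_{(s)}\le\epsilon$.

## 4 Query Complexity With a Nearly Orthonormal Sample

**Theorem 4.1.** *Suppose that*

- *the basis is $\rho$-nearly orthonormal under $D$, where $\rho\in[0,1]$;*
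- *$d\ge2$ and $\epsilon\in(0,1/2]$.*

*Then there is a random probability vector $u$, independent of the labels and supported on $O(d/\epsilon)$ points, with the following properties.*

1. *For every $y$, $\ \mathbb E\|\tilde f-f^*\|_D^2\le\epsilon\|y-f^*\|_D^2$.*
2. *The basis is always $(\rho+\epsilon)$-nearly orthonormal under $u$.*
3. *Always $(1-\sqrt\epsilon)G\preceq G_u\preceq(1+\sqrt\epsilon)G$.*

*The worst-case number of points needed for Property 2 alone is $\Theta(\min\{d/\epsilon,d^2\})$, and the lower bound holds with $\rho=0$.*

Theorem D.1 is a stronger version, in which the same sample controls all sparsity levels at once.

## 5 Optimal Coresets for Sparse Regression

Define
$$\Delta_*=\min\Big\{\frac s\epsilon,\ \frac{\sqrt{s\log(e+1/(s\epsilon^2))}}\epsilon,\ \frac1{\epsilon^2}\Big\},\qquad k_*=d\cdot\min\{d,\Delta_*\}.$$

**Theorem 5.1.** *Suppose that*

- *$2\le s\le d$;*
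- *$\epsilon\in(0,1/2]$.*

*Then the following hold.*

1. *If the basis is $\rho$-nearly orthonormal with $\rho\le1/(4s)$, every $y$ has an $(s,\epsilon)$-coreset of size $O(k_*)$.*
2. *For an arbitrary basis, every $y$ has an $(s,\epsilon)$-coreset of size $O(k_*+d\log^{3/2}(ed)/\epsilon)$. If $s\ge\log^3(ed)$, size $O(k_*)$ suffices.*
3. *For some pool and some orthonormal basis, every $(s,\epsilon)$-coreset for $y=0$ has size $\Omega(k_*)$.*

Until it reaches $d^2$, the optimal size has three regimes.

| Sparsity | Optimal size |
|---|---|
| $2\le s\le\log(1/\epsilon)$ | $ds/\epsilon$ |
| $\log(1/\epsilon)\le s\le\epsilon^{-2}$ | $d\sqrt{s\log(e/(s\epsilon^2))}/\epsilon$ |
| $s\ge\epsilon^{-2}$ | $d/\epsilon^2$ |

In particular, $k_*=o(d/\epsilon^2)$ whenever $s\epsilon^2\to0$.

## 6 Overview of Techniques

**High-level approach.** Given a sample of $\Delta d$ points, we multiply the weights by $1+\xi_i$, where a constant fraction of the $\xi_i$ equal $-1$. Such a $\xi$ can be found if a Gaussian vector has small error with probability at least $e^{-O(\Delta d)}$. After rescaling by $\Delta$, the error is a Gaussian matrix $X$ with covariance at most the identity and total variance at most $\Delta$ in each row. A union bound over supports gives $\sqrt{s\log(ed/s)}$ for its $s$-sparse norm. We need $\sqrt{s\log(e\Delta/s)}$.

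**Random supersets.** Keep each basis function with probability $p=s/\Delta$. The retained set contains a given support with probability at least $p^s$. On its span, the relevant variance drops from $\Delta$ to $O(s)$, so a spectral bound gives about $\sqrt s$. Paying for the probability $p^s$ adds $\sqrt{s\log(e/p)}$. This step needs no orthogonality. It is inspired by cell sampling in data structure lower bounds [PTW10, Lar12].

**Removing the dimension.** The spectral bound has an additive $\log^{3/2}d$. In the coordinates of the basis, we force all low-variance entries of $X$ to be negligible. The other entries form a graph of degree $\mathrm{poly}(\Delta)$, and it is enough to control small balls in this graph. The Gaussian correlation inequality then combines the balls without a union bound.

**Controlling noise.** A minimax argument gives a distribution over good colorings with bounded covariance. The weights form a martingale, and the regression error is a geometric sum.

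**Lower bound.** We split the basis into blocks of size $\Theta(\Delta)$, each built from a complete graph. Some block loses half its edges, which forces a large entrywise error. Grouping rows by sign pattern turns this into a large error on a sparse vector.

## 7 Conclusion

Near-orthonormality can be preserved at rate $1/\epsilon$, within the label budget that active regression already needs. The spectral rate $1/\epsilon^2$ becomes necessary only for combinations of about $\epsilon^{-2}$ functions. Two questions remain open: whether the samples can be found in polynomial time, and what the exact coreset size is for arbitrary designs when $s<\log^3(ed)$.

# Appendix

**Roadmap.** Section A lists the tools we cite. Section B proves two bounds for Gaussian matrices. Section C gives one round of sampling, and Section D iterates it. Section E proves the lower bound. Section F derives Theorems 4.1 and 5.1.

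## A Preliminary

### A.1 Tools

Let $\gamma_m$ be the standard Gaussian measure on $\mathbb R^m$. A *Gaussian matrix* is a symmetric matrix $X$ that depends linearly on a standard Gaussian vector. Put
$$\nu(X)^2=\sup_{\|B\|_F\le1}\mathbb E\langle X,B\rangle^2.$$
Thus $\nu(X)$ is the operator norm of this linear map, with the Frobenius norm on matrices.

**Theorem A.1** ([Roy14]). *Symmetric convex sets $K,K'\subseteq\mathbb R^m$ satisfy $\gamma_m(K\cap K')\ge\gamma_m(K)\gamma_m(K')$.*

**Theorem A.2** (a case of [RR23, Theorem 6]). *There is an absolute constant $C_0$ with the following property. Let $K\subseteq\mathbb R^m$ be symmetric and convex with $\gamma_m(K)\ge e^{-9m}$, and let $H$ be a subspace of dimension at least $7m/8$. Then some $\xi\in C_0K\cap H\cap[-1,1]^m$ has at least $3m/4$ coordinates in $\{\pm1\}$.*

**Theorem A.3** ([KLS20, Corollary 1.8], rescaled). *Let $\|q_i\|_2\le1$ and $\sum_{i=1}^mq_iq_i^\top\preceq\Delta I$. For every $\theta\in[0,1]^m$ there is $\theta'\in\{0,1\}^m$ with $\|\sum_i(\theta_i-\theta_i')q_iq_i^\top\|\le2\sqrt\Delta$.*

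**Theorem A.4** ([BBvH23]). *An $N\times N$ Gaussian matrix $Y$ with $\nu(Y)\le1$ satisfies $\mathbb E\|Y\|\lesssim\|\mathbb EY^2\|^{1/2}+\log^{3/2}(eN)$.*

In Theorem A.4, $\|Y\|$ is a $1$-Lipschitz function of the Gaussian vector. Gaussian concentration therefore gives, for $k\ge1$,
$$(\mathbb E\|Y\|^k)^{1/k}\lesssim\|\mathbb EY^2\|^{1/2}+\log^{3/2}(eN)+\sqrt k.\tag{1}$$

### A.2 Definitions

Let $\Lambda_s=\|G\|_{(s)}$, so that $1\le\Lambda_s\le1+\rho(s-1)$. For $1\le s\le\Delta$, put
$$\psi_s(\Delta)=\min\big\{s,\sqrt{s\log(e\Lambda_s\Delta/s)}\big\},\qquad\chi_s(\Delta)=\sqrt{s\log(e\Delta/s)}+\log^{3/2}(ed).$$

Let $b_i=(G^+)^{1/2}a_i$ and $\phi_j=G^{1/2}e_j$, viewed as vectors in the range of $G$. On that space, $\sum_iD_ib_ib_i^\top=I$. The function $h=\sum_j\alpha_jv_j$ corresponds to the vector $z=\sum_j\alpha_j\phi_j$, with
$$h(x_i)=\langle b_i,z\rangle,\qquad\|h\|_D=\|z\|_2.\tag{2}$$

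## B Bounds for Gaussian Matrices on Sparse Vectors

### B.1 Bound for an Arbitrary Basis

**Lemma B.1.** *Suppose that*

- *$X$ is an $N\times N$ Gaussian matrix with $\nu(X)\le1$;*
- *$(\phi_j)$ is any finite family in $\mathbb R^N$, and $T$ is the set of unit vectors spanned by at most $s$ of its members;*
- *$P_J$ is the orthogonal projection onto $\operatorname{span}\{\phi_j:j\in J\}$;*
- *$J$ contains each index independently with probability $p\in(0,1]$, and $\Pi=\mathbb E_JP_J$;*
- *$\mathbb E\|\Pi^{1/2}Xz\|_2^2\le s$ for all $z\in T$.*

*Then*
$$\mathbb E\sup_{z\in T}|z^\top Xz|\lesssim\sqrt{s\log(e/p)}+\log^{3/2}(eN).$$

*Proof.* For each fixed $J$, define
$$X_J=P_JXP_J,\qquad W_J=I+\tfrac1s\mathbb E_XX_J^2,\qquad Y_J=W_J^{-1/2}X_JW_J^{-1/2}.$$
The matrix $W_J$ does not depend on the value of $X$, and $W_J\succeq I$. Hence $\nu(Y_J)\le1$ and
$$\mathbb E_XY_J^2\preceq W_J^{-1/2}(\mathbb E_XX_J^2)W_J^{-1/2}\preceq sI.\tag{3}$$

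Fix $z\in T$, spanned by the $\phi_j$ with $j\in S$, where $|S|\le s$. Conditioned on $S\subseteq J$, the set $J$ has the law of $J'\cup S$, where $J'$ is an unconditioned copy. We have
$$\mathbb E_{J'}\mathbb E_X\|P_{J'\cup S}Xz\|_2^2\le\mathbb E_{J'}\mathbb E_X\|P_{J'}Xz\|_2^2+s=\mathbb E_X\|\Pi^{1/2}Xz\|_2^2+s\le2s.$$
The first step holds because $P_{J'\cup S}-P_{J'}$ is a projection of rank at most $s$, and $\mathbb E(q^\top Xz)^2\le1$ for each unit vector $q$. The second is the definition of $\Pi$, and the third is the last hypothesis.

By Markov's inequality, with probability at least $p^s/2$ over $J$, we have both $S\subseteq J$ and $\mathbb E_X\|P_JXz\|_2^2\le4s$. For such $J$, $P_Jz=z$ and $z^\top W_Jz\le5$. So, for every value of $X$,
$$|z^\top Xz|=|(W_J^{1/2}z)^\top Y_J(W_J^{1/2}z)|\le5\|Y_J\|.$$

Raise this to the power $k=s\log(e/p)\ge1$ and average over $J$:
$$|z^\top Xz|\le5\big(2p^{-s}\,\mathbb E_J\|Y_J\|^k\big)^{1/k}\le10e\,\big(\mathbb E_J\|Y_J\|^k\big)^{1/k}.$$
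The right side does not depend on $z$. Take the supremum over $z$ and then the expectation over $X$. Jensen's inequality, (1) and (3) give the claim. ∎

### B.2 Dimension-Free Bound

**Lemma B.2.** *Suppose that*

- *$\Delta\ge2$, and $X$ is a $d\times d$ Gaussian matrix with $\nu(X)\le1$;*
- *$\mathbb E\|Xz\|_2^2\le\Delta\,z^\top Gz$ for all $z\in\mathbb R^d$.*

*Then, with probability at least $e^{-2\Delta d}$, we have $\|X\|_{(s)}\le C\psi_s(\Delta)$ for all integers $1\le s\le\Delta$.*

*Proof.* **Entries.** Let $\sigma_{jl}^2=\mathbb EX_{jl}^2$. Then $\sigma_{jl}\le1$ and $\sum_l\sigma_{jl}^2\le\Delta$. By the fourth moment bound,
$$\Pr\big[|X_{jl}|\le2\sqrt{\sigma_{jl}}\big]\ge1-\tfrac3{16}\sigma_{jl}^2\ge e^{-\sigma_{jl}^2}.$$
By Theorem A.1, the event $\mathcal E$ that all entries satisfy this bound has probability at least $e^{-\Delta d}$. On $\mathcal E$ we have $\|X\|_{(s)}\le2s$, which gives the first term of $\psi_s$.

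**Reduction to small balls.** Join $j\ne l$ by an edge if $\sigma_{jl}>\Delta^{-2}$. This graph has maximum degree at most $\Delta^5$. Let $\hat X$ agree with $X$ on the diagonal and on edges, and vanish elsewhere. On $\mathcal E$, the entries of $X-\hat X$ are at most $2/\Delta$ in absolute value, so
$$\|X-\hat X\|_{(s)}\le2\qquad(s\le\Delta).\tag{4}$$

Let $R=\lceil\log_2\Delta\rceil$, and let $U_j$ be the ball of radius $R$ around $j$. Let $Z_{j,s}$ be the maximum of $\|X_{S'}\|$ over connected sets $S'$ with $j\in S'\subseteq U_j$ and $|S'|\le s$.

Fix a nonempty $S$ with $|S|\le s$. For some $j\in S$,
$$\|\hat X_S\|^{2R}\le\operatorname{tr}\hat X_S^{2R}\le s\|\hat X_S^Re_j\|_2^2\le s\|\hat X_{S'}\|^{2R},$$
where $S'$ is the ball of radius $R$ around $j$ in the graph induced on $S$. The second step picks the largest diagonal entry. The third holds because walks of length $R$ from $j$ inside $S$ stay in $S'$. Since $s^{1/(2R)}\le2$, two applications of (4) show that on $\mathcal E$,
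$$\|X\|_{(s)}\le2\max_jZ_{j,s}+6.\tag{5}$$

**One ball.** We claim that
$$\mathbb EZ_{j,s}\lesssim\sqrt{s\log(e\Lambda_s\Delta/s)}.\tag{6}$$

First let $s\le\sqrt\Delta$. Each admissible $S'$ is the set visited by a walk of $2s$ steps from $j$, with pauses allowed. So there are at most $(\Delta^5+1)^{2s}$ such sets. For each of them, $\|X_{S'}\|\le2\max_z|z^\top Xz|$, where $z$ ranges over a $1/4$-net of at most $9^s$ unit vectors. These Gaussian variables have variance at most $1$. Hence $\mathbb EZ_{j,s}\lesssim\sqrt{s\log\Delta}$, which implies (6) in this range.

Now let $s>\sqrt\Delta$. Apply Lemma B.1 to the principal submatrix $X_{U_j}$, with the coordinate vectors as the $\phi$'s and $p=s/(\Lambda_s\Delta)$. Here $\Pi=pI$, and the last hypothesis holds because $p\Delta\Lambda_s=s$. Since $|U_j|\le(\Delta^5+1)^R$, the additive term satisfies
$$\log^{3/2}(e|U_j|)\lesssim\log^3\Delta\lesssim\Delta^{1/4}\le\sqrt s.$$
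This proves (6).

**All balls.** There are at most $\Delta d$ events of the form $\{Z_{j,s}\le2\mathbb EZ_{j,s}\}$. Each is symmetric and convex and has probability at least $1/2$. By Theorem A.1, they hold together with $\mathcal E$ with probability at least $2^{-\Delta d}e^{-\Delta d}\ge e^{-2\Delta d}$. On this event, (5) and (6) give the second term of $\psi_s$. ∎

## C One Round of Sampling

**Lemma C.1.** *Suppose that*

- *$w$ is a probability vector with $|\operatorname{supp}w|=\Delta d$, where $\Delta\ge96$ is real;*
- *$G_w$ has unit diagonal and $G_w\preceq2G$;*
- *$t$ is an integer with $1\le t\le\Delta$.*

*Then there is a random probability vector $w'$ with $\mathbb Ew'=w$ that always satisfies:*

1. *$|\operatorname{supp}w'|\le\frac78\Delta d$, and $G_{w'}$ has unit diagonal;*
2. *$\pm(G_{w'}-G_w)\preceq C\Delta^{-1/2}G$;*
3. *$\|G_{w'}-G_w\|_{(s)}\le C\psi_s(\Delta)/\Delta$ for all $s\le\Delta$;*
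4. *$\big|\|h\|_{w'}^2-\|h\|_w^2\big|\le C(\chi_t(\Delta)/\Delta)\|h\|_D^2$ for all $t$-sparse $h$.*

*Moreover, for every $r\in\mathbb R^n$,*
$$\mathbb E\Big\|\sum_i(w_i'-w_i)r_ib_i\Big\|_2^2\le\frac C\Delta\sum_iw_ir_i^2.\tag{7}$$

*Proof.* **Choosing the points to recolor.** Let $p=t/\Delta$. Define $\Pi$ and $T$ as in Lemma B.1, for the vectors $\phi_j$ of Section A.2 and sparsity $t$. Then $\operatorname{tr}\Pi\le pd$. Since $\sum_iw_ib_ib_i^\top\preceq2I$,
$$\sum_iw_i\big(\|a_i\|_2^2+\|b_i\|_2^2+b_i^\top\Pi b_i/p\big)\le5d.$$
Let $L$ be the set of $i\in\operatorname{supp}w$ whose summand is at most $10/\Delta$. Then $m:=|L|\ge\Delta d/2$.

For $i\in L$, put $\bar a_i=\sqrt{\Delta w_i/10}\,a_i$ and $\bar b_i=\sqrt{\Delta w_i/10}\,b_i$. These vectors satisfy
$$\|\bar a_i\|_2^2+\|\bar b_i\|_2^2\le1,\quad\bar b_i^\top\Pi\bar b_i\le p,\quad\sum_L\bar a_i\bar a_i^\top\preceq\Delta G,\quad\sum_L\bar b_i\bar b_i^\top\preceq\Delta I.\tag{8}$$
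For $\xi\in\mathbb R^L$, let $A(\xi)=\sum_L\xi_i\bar a_i\bar a_i^\top$ and $B(\xi)=\sum_L\xi_i\bar b_i\bar b_i^\top$.

**Choosing a subspace.** The quadratic form $\|A(\xi)\|_F^2+\|B(\xi)\|_F^2$ has trace at most $m$. So at most $m/16$ of its eigenvalues exceed $16$. Let $H$ consist of the vectors that are orthogonal to the corresponding eigenvectors and satisfy
$$\operatorname{diag}A(\xi)=0,\qquad\sum_Lw_i\xi_i=0,\qquad\sum_L\xi_i=0.\tag{9}$$
Its codimension is at most $m/16+d+2\le m/8$, because $m\ge48d$.

Let $P$ be the orthogonal projection onto $H$, and let $g$ be standard Gaussian in $\mathbb R^L$. The matrices $X=A(Pg)/4$ and $X'=B(Pg)/4$ have $\nu\le1$. Replacing $Pg$ by $g$ can only increase the expected squared norm of a linear image. Therefore (8) gives
$$\mathbb E\|Xz\|_2^2\le\sum_L\langle\bar a_i,z\rangle^2\|\bar a_i\|_2^2\le\Delta\,z^\top Gz,$$
$$\mathbb E\|\Pi^{1/2}X'z\|_2^2\le\sum_L\langle\bar b_i,z\rangle^2\,\bar b_i^\top\Pi\bar b_i\le t\|z\|_2^2.$$
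So Lemma B.2 applies to $X$, and Lemma B.1 applies to $X'$.

**Three convex sets.** Define the symmetric convex sets
$$\begin{aligned}
K_1&=\{\xi\in[-1,1]^L:\|B(\xi)\|\le2\sqrt\Delta\},\\
K_2&=\{\xi:\|A(P\xi)\|_{(s)}\le C\psi_s(\Delta)\text{ for all }s\le\Delta\},\\
K_3&=\{\xi:|z^\top B(P\xi)z|\le C\chi_t(\Delta)\text{ for all }z\in T\}.
\end{aligned}$$
Lemma B.2 gives $\gamma_m(K_2)\ge e^{-4m}$. Lemma B.1 and Markov's inequality give $\gamma_m(K_3)\ge1/2$.

For $K_1$ we use the covering argument of [LSV86]. By Theorem A.3, the $2^m$ translates of $K_1$ by $\{0,1\}^L$ cover $[0,1]^L$. So $K_1$ has volume at least $2^{-m}$. The Gaussian density on $[-1,1]^L$ is at least $(2\pi e)^{-m/2}$, and hence $\gamma_m(K_1)\ge e^{-3m}$.

**A distribution over colorings.** Let $\mathcal C$ be the set of vectors in $C_0(K_1\cap K_2\cap K_3)\cap H\cap[-1,1]^L$ with at least $3m/4$ coordinates in $\{\pm1\}$. It is compact and symmetric.

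Fix $Q\succeq0$ with trace $1$. The set $\{\xi:\xi^\top Q\xi\le2\}$ has Gaussian measure at least $1/2$. By Theorem A.1, its intersection with $K_1\cap K_2\cap K_3$ has measure at least $e^{-9m}$. Theorem A.2 then gives $\xi\in\mathcal C$ with $\xi^\top Q\xi\le2C_0^2$.

As in [DGLN16], we pass to a distribution by the minimax theorem. Apply it to the pairing $\langle Q,\Sigma\rangle$, with $\Sigma\in\operatorname{conv}\{\xi\xi^\top:\xi\in\mathcal C\}$. We obtain a finitely supported random $\xi\in\mathcal C$ with $\mathbb E\xi\xi^\top\preceq2C_0^2I$. After multiplying $\xi$ by an independent uniform sign, we also have $\mathbb E\xi=0$.

**The new weights.** Set $w_i'=w_i(1+\xi_i)$ on $L$ and $w_i'=w_i$ elsewhere. Then $\mathbb Ew'=w$, and
$$G_{w'}-G_w=\tfrac{10}\Delta A(\xi),\qquad\sum_i(w_i'-w_i)b_ib_i^\top=\tfrac{10}\Delta B(\xi).$$
By (9), $w'$ is a probability vector and $G_{w'}$ has unit diagonal. At most $m/4$ coordinates of $\xi$ lie in $(-1,1)$, and all coordinates sum to zero. So at least $m/4\ge\Delta d/8$ of them equal $-1$. This proves Part 1.

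Since $P\xi=\xi$, Parts 2, 3 and 4 follow from the definitions of $K_1$, $K_2$ and $K_3$, together with (2). Finally, the covariance bound shows that the left side of (7) is at most $2C_0^2\sum_Lw_i^2r_i^2\|b_i\|_2^2$. Since $w_i\|b_i\|_2^2\le10/\Delta$ on $L$, this proves (7). ∎

## D Analysis of the Iterative Sampler

**Theorem D.1.** *There are absolute constants $C$ and $\Delta_0$ with the following property. Suppose that*

- *$\Delta\ge\Delta_0$;*
- *$t$ is an integer with $1\le t\le\Delta$.*

*Then there is a random probability vector $u$, independent of the labels, with $\mathbb Eu=D$ and $|\operatorname{supp}u|\le\Delta d$, that always satisfies:*

1. *$G_u$ has unit diagonal, and $\pm(G_u-G)\preceq C\Delta^{-1/2}G$;*
2. *$\|G_u-G\|_{(s)}\le C\psi_s(\Delta)/\Delta$ for all $s\le\Delta$;*
3. *$\big|\|h\|_u^2-\|h\|_D^2\big|\le C(\chi_t(\Delta)/\Delta)\|h\|_D^2$ for all $t$-sparse $h$.*

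*Moreover, $\mathbb E\|\tilde f-f^*\|_D^2\le(C/\Delta)\|y-f^*\|_D^2$ for every $y$.*

*Proof.* Let $\Delta^{(\ell)}=(8/7)^\ell\Delta$, and choose $\ell_0\ge0$ with $n\le\Delta^{(\ell_0+1)}d$. Start from $w=D$ and run stages $\ell=\ell_0,\dots,0$. In stage $\ell$, if $|\operatorname{supp}w|>\Delta^{(\ell)}d$, replace $w$ by the output of Lemma C.1. Otherwise leave it unchanged. By induction, the support has size at most $\Delta^{(\ell)}d$ after stage $\ell$. Let $u$ be the final vector.

For $\lambda\ge1$ we have $\psi_s(\lambda\Delta)\le\sqrt\lambda\,\psi_s(\Delta)$, and the same holds for $\chi_t$. So each error in stage $\ell$ is at most $(7/8)^{\ell/2}$ times the corresponding bound of Lemma C.1 evaluated at $\Delta$. These factors have a bounded sum.

In particular, if $\Delta_0$ is large, then $G/2\preceq G_w\preceq2G$ holds inductively throughout. This justifies each use of the lemma. Summing the errors gives Parts 1–3.

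For the last claim, let $r_i=y(x_i)-f^*(x_i)$ and $\zeta(w)=\sum_iw_ir_ib_i$. The normal equations for $f^*$ give $\zeta(D)=0$. By the normal equations for $\tilde f$, the function $\tilde f-f^*$ corresponds under (2) to $(\sum_iu_ib_ib_i^\top)^{-1}\zeta(u)$. Hence
$$\mathbb E\|\tilde f-f^*\|_D^2\le4\,\mathbb E\|\zeta(u)\|_2^2\le4\sum_{\ell\ge0}\frac C{\Delta^{(\ell)}}\sum_iD_ir_i^2\lesssim\frac{\|y-f^*\|_D^2}\Delta.$$
The first step uses $G_u\succeq G/2$. The second uses orthogonality of martingale increments, (7), and $\mathbb Ew=D$ at every stage. The third sums a geometric series. ∎

## E Lower Bound

Define
$$\eta_s(\Delta)=\begin{cases}\Delta^{-1/2},&0<\Delta\le s,\\ \Delta^{-1}\min\{s,\sqrt{s\log(e\Delta/s)}\},&\Delta\ge s.\end{cases}$$

**Theorem E.1.** *Suppose that*

- *$2\le s\le d$;*
- *$1\le\Delta\le d/10$.*

*Then there is a pool with an orthonormal basis such that every $u\ge0$ with $|\operatorname{supp}u|\le\Delta d$ satisfies $\|G_u-I\|_{(s)}\gtrsim\eta_s(\Delta)$.*

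*Proof.* **The basis.** Let $N=\lceil8\Delta\rceil+1\le10\Delta$. Form $\lfloor d/N\rfloor\ge d/(2N)$ disjoint blocks of $N$ coordinates. In each block, take the vector $\mathbf 1/\sqrt N$ and the vectors $(e_j-e_l)/\sqrt N$ for $j<l$. Add $e_j$ for each leftover coordinate.

The outer products of these $n$ vectors sum to $I$. Let the $a_i$ be these vectors multiplied by $\sqrt n$, and let $D$ be uniform. Then $G=I$.

**Entrywise error.** Some block contains at most $2\Delta N\le N(N-1)/4$ sampled points. On that block, $G_u-I$ equals
$$E=\theta\mathbf 1\mathbf 1^\top+\sum_{j<l}\theta_{jl}(e_j-e_l)(e_j-e_l)^\top-I,$$
where at least half of the $\theta_{jl}$ vanish. Let $M=\sum_{j,l}|E_{jl}|$.

If $\theta\le1/(2N)$, then $M\ge|\mathbf 1^\top E\mathbf 1|=N-\theta N^2\ge N/2$. Otherwise, at least $N(N-1)/2$ entries equal $\theta$, so $M\ge(N-1)/4$. In both cases $M\ge N/8$.

**A sparse witness.** We use a pigeonhole argument in the style of Kővári, Sós and Turán. Put
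$$p=\min\{\lfloor s/2\rfloor,N\},\qquad q=\min\{p,\lfloor\log_2(2N/p)\rfloor\}\ge1.$$
Let $S_2$ index the $q$ columns of largest $\ell_1$ norm. Their entries have total absolute value at least $qM/N$.

Classify the rows by their sign pattern on $S_2$, counting zero as positive. Split the classes into groups of at most $p$ rows, using at most $N/p+2^q\le3N/p$ groups in all. Some group $S_1$, with common sign vector $\tau\in\{\pm1\}^{S_2}$, then satisfies
$$\sqrt{pq}\,\|E_{S_1\cup S_2}\|\ge\mathbf 1_{S_1}^\top E\tau\ge\frac{pqM}{3N^2}\ge\frac{pq}{24N}.$$
Since $|S_1\cup S_2|\le2p\le s$, we get $\|G_u-I\|_{(s)}\ge\sqrt{pq}/(240\Delta)$.

If $s\le\Delta$, then $p\ge s/3$ and $q\ge\min\{s/3,\log(e\Delta/s)\}$. If $s>\Delta$, then $p\ge\Delta/3$ and $q\ge1$. Both cases give the claim. ∎

## F Proofs of the Main Results

### F.1 From Error to Sample Size

**Claim F.1.** *The function $\sqrt\Delta\,\eta_s(\Delta)$ is nonincreasing in $\Delta$, and $\eta_s(\Delta_*)\asymp\epsilon$.*

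*Proof.* The first statement holds because $\log(ex)/x$ decreases for $x\ge1$.

If $s\epsilon^2\ge1$, then $\Delta_*=\epsilon^{-2}\le s$ and $\eta_s(\Delta_*)=\epsilon$. Otherwise, put
$$a=\frac1{\epsilon\sqrt s}>1,\qquad\mu=\min\big\{\sqrt s,\sqrt{\log(e+a^2)},a\big\}\in[1,a].$$
Then $\Delta_*=sa\mu\ge s$, so $\log(e\Delta_*/s)\asymp\log(e+a^2)$. Since $\sqrt{\log(e+a^2)}\le2a$, it follows that $\eta_s(\Delta_*)\asymp\sqrt s\,\mu/(sa\mu)=\epsilon$. ∎

### F.2 Proof of Theorem 5.1

By Carathéodory's theorem, some probability vector on $O(d^2)$ points reproduces the Gram matrix of $v_1,\dots,v_d,y$ exactly. We use that vector whenever the value of $\Delta$ chosen below exceeds $d$. So assume $\Delta_0\le\Delta\le d$.

**Part 1.** Let $h_0$ be a best $s$-sparse approximation to $y$, and let $r=y-h_0$. If $r\ne0$, append $r/\|r\|_D$ to the basis. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. So the extended basis has $\Lambda_{2s+1}\le(1+2s\rho)+1\le5/2$.

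Let $h$ be $s$-sparse. Then $h-h_0$ has a coefficient vector $\alpha$ with at most $2s$ nonzero entries, and
$$\|\alpha\|_2^2+\|r\|_D^2\le2\|h-h_0\|_D^2+\|r\|_D^2\le9\|h-y\|_D^2.$$
The first step uses $2s\rho\le1/2$. The second uses $\|r\|_D\le\|h-y\|_D$ and the triangle inequality. So $h-y$ is $(2s+1)$-sparse in the extended basis, with coefficient norm at most $3\|h-y\|_D$.

Apply Theorem D.1 to the extended basis. Use its Part 2 if $\Delta\ge2s+1$, and its Part 1 otherwise. In both cases, at most $\Delta(d+1)$ points give relative error $O(\eta_s(\Delta))$. By Claim F.1, this error is at most $\epsilon$ when $\Delta$ is a large enough constant multiple of $\Delta_*$.

**Part 2.** If $y\ne0$, append $y/\|y\|_D$ to the basis. Then $h-y$ is $(s+1)$-sparse.

If $\Delta<s+1$, Part 1 of Theorem D.1 gives relative error $O(\eta_s(\Delta))$. Otherwise, use its Part 3 with $t=s+1$. Whenever $\sqrt{s\log(e\Delta/s)}$ exceeds $s$, it is at most $\log(ed)$, because $\Delta\le d$. So the relative error is
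$$O\big(\eta_s(\Delta)+\log^{3/2}(ed)/\Delta\big).$$
Taking $\Delta=C(\Delta_*+\log^{3/2}(ed)/\epsilon)$ proves the first bound.

If $s\ge\log^3(ed)$ and $\Delta\ge s+1$, the additional error term is at most $\sqrt s/\Delta\le\eta_s(\Delta)$. So in this range $\Delta=C\Delta_*$ suffices.

**Part 3.** Let $\Delta=c\min\{d,\Delta_*\}$, with $c\le1/10$. By Claim F.1, $\eta_s(\Delta)\gtrsim\epsilon/\sqrt c$. If $\Delta\ge1$ and $c$ is small enough, Theorem E.1 rules out every coreset of size at most $\Delta d=ck_*$.

If $\Delta<1$, then $ck_*<d$. In this case, take the normalized indicator functions of $d$ points. Every coreset for $y=0$ must contain all $d$ points. ∎

### F.3 Proof of Theorem 4.1

Apply Theorem D.1 with $t=1$ and $\Delta=C'/\epsilon$, for a large constant $C'$. Its last claim gives Property 1, and its Part 1 gives Property 3.

For Property 2, $G_u$ has unit diagonal. By Part 2 of Theorem D.1, every entry of $G_u-G$ has absolute value at most $\|G_u-G\|_{(2)}\le2C/\Delta\le\epsilon$.

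Property 2 alone can also be achieved with $O(d^2)$ points, by Carathéodory's theorem. Conversely, when $G=I$ it implies $\|G_u-I\|_{(2)}\le\epsilon$. Part 3 of Theorem 5.1 with $s=2$ then gives the lower bound $\Omega(\min\{d/\epsilon,d^2\})$. ∎
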